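# What the Optimal Losses Are Worth: Block Polyak Steps and the Spectral Tail of Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The idealized stochastic Polyak method SPS\* is told the loss of each batch at a solution, yet its rate on smooth convex problems has the same noise term as tuned SGD. We ask whether these loss values can reduce the noise itself. They can: up to constants, each value removes one eigenvalue from the covariance of the gradients at the solution. With $N$ examples and $Q$ loss values, and under a first-moment condition on the noise, the minimax error is of order $LD^2/N+D\sqrt{\tau_{\Theta(Q)}/N}$, where $\tau_k$ is the sum of all but the $k$ largest eigenvalues. For $Q=N$ an estimator with no parameters attains this rate. We also show that giving each example in a batch its own Polyak step size, still in one pass and without tuning, removes a number of eigenvalues proportional to the batch size. For strongly convex problems with eigenvalues $j^{-\alpha}$, this improves the rate from $1/N$ to $N^{-\alpha}$ up to logarithms, and the exponent is optimal. SPS\* and its momentum variant, which average over the batch, can pay for the full variance even when the noise has rank three.

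## 1 Introduction

This paper concerns the stochastic problem

$$x_*\in\operatorname*{argmin}_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathbb E_\xi[f_\xi(x)],\tag{1}$$

where $\xi$ is a single example and every loss $f_\xi$ is convex and $L$-smooth. We fix a minimizer $x_*$, write $f_*=f(x_*)$, and start from a point $x_0$ with $\|x_0-x_*\|\le D$.

Gower et al. (2025) study a Polyak method, SPS\*, that has access to the *optimal losses* $f_\xi(x_*)$. They propose to approximate these numbers by querying a pretrained teacher model, which they call black-box distillation. After $T$ steps on batches of size $b$, their analysis gives

$$\mathbb E[f(\bar x_T)-f_*]\le \frac{4LD^2}{T}+D\sqrt{\frac{2\,\mathbb E\|\nabla f_\xi(x_*)\|^2}{bT}}\tag{2}$$

for the average iterate. Tuned SGD has the same rate. In this theory the optimal losses replace the tuning of a step size, but they save no data.

We ask whether the optimal losses also have a statistical value, and how it grows with the number of them that we are told. The question matters for distillation, because a teacher computes one loss per example and SPS\* keeps only their batch average.

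The answer depends on the spectrum of the noise. Let $a_\xi:=\nabla f_\xi(x_*)$, which has mean zero. We assume that it has a finite covariance $\Sigma$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, and define the *spectral tail*

$$\tau_k:=\sum_{j>k}\sigma_j^2 .$$

The variance in (2) is $\tau_0$. We show that $Q$ optimal losses replace $\tau_0$ by $\tau_k$ with $k$ proportional to $Q$, and that no method can do better.

The constant of proportionality involves a number $\theta\in(0,1]$ such that

$$\mathbb E|\langle a_\xi,v\rangle|\ge\theta\,\|v\|_\Sigma\quad\text{for all }v\in\mathbb R^d,\qquad \|v\|_\Sigma^2:=v^\top\Sigma v.\tag{3}$$

By compactness, every problem satisfies (3) for some $\theta>0$. Gaussian noise has $\theta=\sqrt{2/\pi}$. If all one-dimensional marginals have kurtosis at most $K$, Hölder's inequality gives $\theta=K^{-1/2}$. Appendix D shows that some dependence on $\theta$ is necessary.

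### 1.1 One Step Size per Example

The method we analyze is the block stochastic Polyak method BSPS\*. At iteration $t$ it draws $b$ fresh losses $f_1,\dots,f_b$, computes $g_j=\nabla f_j(x_t)$, and sets

$$x_{t+1}=x_t-\sum_{j=1}^b\gamma_jg_j,\qquad \gamma\in\operatorname*{argmax}_{\gamma\in\mathbb R_+^b}\ 2\sum_{j=1}^b\gamma_j\big(f_j(x_t)-\ell_j\big)-\Big\|\sum_{j=1}^b\gamma_jg_j\Big\|^2.\tag{4}$$

The targets are $\ell_j=f_j(x_*)$ unless stated otherwise. Forcing $\gamma_1=\dots=\gamma_b$ gives SPS\* on the batch average. The method uses none of $L$, $D$, $\Sigma$, $\theta$ or $T$. Table 1 collects our rates.

**Table 1.** Rates with $N=bT$ examples. The last column bounds the squared distance to $x_*$ under $\mu$-quadratic growth. Here $c$ is a constant multiple of $\theta^2$. We omit absolute constants, burn-in terms, and the trivial caps $LD^2$ and $D^2$.

| Method | Optimal losses used | Convex | Quadratic growth |
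|---|---|---|---|
| Tuned SGD | none | $\frac{LD^2}{N}+D\sqrt{\tau_0/N}$ | $\frac{\tau_0}{\mu^2N}$ |
| SPS\* (Gower et al., 2025) | $T$ averages | $\frac{LD^2}{T}+D\sqrt{\tau_0/N}$ | $\frac{\tau_0}{\mu^2N}$ |
| BSPS\* (Thm. 2.1, Cor. 2.2) | $N$ | $\frac{LD^2}{T}+D\sqrt{\tau_{cb}/N}$ | $\frac{\tau_{cb}}{\mu^2N}$ |
| Nested projections (Thm. 3.2) | $N$ | $\frac{LD^2}{N}+D\sqrt{\tau_{cN}/N}$ | – |
| Upper bound (Thm. 3.1) | $Q$ | $\frac{LD^2}{N}+D\sqrt{\tau_{cQ}/N}$ | – |
| Lower bound (Thm. 3.1) | $Q$ | $\frac{LD^2}{N}+D\sqrt{\tau_{2Q+1}/N}$ | $\frac{\tau_{2Q+1}}{\mu^2N}$ |

### 1.2 Related Work and Contributions

**Polyak steps and block projections.** Loizou et al. (2021) use $\inf f_\xi$ as the target. Garrigos et al. (2023) use $f_\xi(x_*)$, and Gower et al. (2025) extend its analysis to smooth problems without interpolation and to a momentum variant, IAM.

The form of update (4) is not new. With targets $\inf f_\xi$, it is the infinite step size limit of the average-of-truncated-models method of Chadha et al. (2022), whose rates outside interpolation depend on the total variance. It is also a randomized projection method for convex inequalities (Polyak, 2001; Wang et al., 2015). For consistent linear systems, Dereziński and Rebrova (2024) show that the rate of block projections is governed by a spectral tail.

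*Contributions.* Theorem 2.1 shows that with targets $f_\xi(x_*)$, block projections cancel the leading directions of the gradient noise on general smooth convex problems. Proposition 2.3 shows that SPS\* and IAM do not.

**Minimax rates.** Without optimal losses, the rate $LD^2/N+D\sqrt{\tau_0/N}$ cannot be improved in the worst case (Woodworth and Srebro, 2021). Jiang and Pananjady (2026) give lower bounds for a prescribed noise covariance.

With optimal losses, the best general improvement we can extract from the literature comes from the regret bounds of Gupta et al. (2026) and Sakaue (2026). Applied to the losses $(f_\xi-f_\xi(x_*))_+$, they give an error of $O(GD\sqrt d/N)$ on $G$-Lipschitz problems. This improves on SGD only when $N\gtrsim d$.

*Contributions.* Theorem 3.1 gives upper and lower bounds for every covariance and every budget $Q$. They match up to constant factors in the error and in $Q$. The upper bounds are dimension-free, so they apply to models with many more parameters than examples.

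**Reweighting random samples.** The question of when a random convex hull contains the origin goes back to Wendel (1962). Spectral tails appear in positively weighted quadrature (Hayakawa et al., 2022; Hayakawa, 2026) and in random sections of ellipsoids (Hinrichs et al., 2021). Our Lemma A.2 is a statement of the same kind, proved by a version of the small-ball method of Mendelson (2015).

*Contributions.* In quadrature the vectors to be reweighted are observed. Here the vectors $a_j$ are not observed, and data-dependent weights could bias the objective. We show that the scalars $f_j(x_*)$ resolve both difficulties.

## 2 Block Stochastic Polyak Step Sizes

We derive (4) by the principle that Gower et al. (2025) use for SPS\*. For any $\gamma\in\mathbb R^b_+$, convexity gives

$$\Big\|x_t-\sum_j\gamma_jg_j-x_*\Big\|^2-\|x_t-x_*\|^2\le-2\sum_j\gamma_j\big(f_j(x_t)-f_j(x_*)\big)+\Big\|\sum_j\gamma_jg_j\Big\|^2,$$

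and (4) minimizes the right-hand side. This is a quadratic program in $b$ variables that involves the gradients only through their Gram matrix. By duality, $x_{t+1}$ is the Euclidean projection of $x_t$ onto the polyhedron

$$\{y:\ f_j(x_t)+\langle g_j,y-x_t\rangle\le\ell_j,\ \ j=1,\dots,b\}.\tag{5}$$

This set contains $x_*$ whenever $\ell_j\ge f_j(x_*)$ for all $j$.

To see why the extra freedom helps, suppose that $\sum_jc_ja_j=0$ for some convex weights $c_j$. Then $x_*$ minimizes the reweighted loss $\sum_jc_jf_j$, so this loss satisfies interpolation. The method does not know $c$, but it optimizes over all weights, so it guarantees at least the progress of a Polyak step on that loss. If $b\ll d$, such weights typically do not exist. There are, however, weights that cancel the noise along the leading eigenvectors of $\Sigma$.

### 2.1 Convergence Theory

Call an integer $k$ *admissible* for $b$ if $k=0$, or if $k\ge1$, $b$ is even and $b\ge1024(k+1)/\theta^2$. We allow targets that overestimate the optimal losses.

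**Theorem 2.1 (Convergence of BSPS\*).** *Suppose that $\ell_\xi\ge f_\xi(x_*)$, and let $\delta:=\mathbb E[\ell_\xi-f_\xi(x_*)]<\infty$. The iterates of (4) satisfy $\|x_{t+1}-x_*\|\le\|x_t-x_*\|$. For every $T\ge1$ and every admissible $k$, the average $\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t$ satisfies*

$$\mathbb E[f(\bar x_T)-f_*]\le\frac{13LD^2}{T}+16D\sqrt{\frac{\tau_k}{bT}}+3\delta .$$

**Corollary 2.2 (Quadratic growth).** *Suppose also that $\delta=0$ and that $f(x)-f_*\ge\frac\mu2\|x-x_*\|^2$ whenever $\|x-x_*\|\le D$. Then*

$$\mathbb E\|x_T-x_*\|^2\le\max\Big\{D^2\exp\Big(-\frac{\mu T}{200L}\Big),\ \frac{2048\,\tau_k}{\mu^2bT}\Big\}.$$

The proofs are in Appendix B. If $\Sigma$ has rank $k$, then a batch of size $O(k/\theta^2)$ gives the rates of noiseless gradient descent, however large the noise is. This requires neither interpolation nor a finite sum.

The proofs use smoothness only through the inequality $\mathbb E\|\nabla f_\xi(x)-a_\xi\|^2\le2L(f(x)-f_*)$ for $\|x-x_*\|\le D$. They therefore cover the locally smooth setting of Gower et al. (2025).

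### 2.2 Averaging the Batch Keeps the Noise

The improvement over (2) cannot be obtained by a sharper analysis of SPS\*, or by adding momentum.

**Proposition 2.3.** *For all $L,D,\sigma>0$ and $b,T\ge1$ there is a problem in $\mathbb R^4$, with Gaussian noise of rank three and $\tau_0=\sigma^2$, with the following two properties.*

1. *Run SPS\*, or IAM with any deterministic momentum parameters, on batch averages. Then both $\hat x=x_T$ and $\hat x=\bar x_T$ satisfy*
$$\mathbb E[f(\hat x)-f_*]\ge\tfrac18\min\Big\{LD^2,\ \frac{\sigma D}{\sqrt{3bT}}\Big\}.$$
2. *If $b$ is even and exceeds an absolute constant, BSPS\* satisfies $\mathbb E\|x_T-x_*\|^2\le D^2e^{-T/200}$.*

## 3 The Minimax Value of the Optimal Losses

We now drop all computational restrictions. An *$(N,Q)$-estimator* observes $N$ independent losses $f_1,\dots,f_N$ as entire functions. It then makes $Q$ queries. In each one it chooses $c\in\mathbb R^N$ and receives $\sum_jc_jf_j(x_*)$ exactly. Finally it outputs a point $\hat x$. The queries may be adaptive and randomized. SGD has $Q=0$, SPS\* and IAM have $Q=T$, and BSPS\* has $Q=N$.

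Fix $L$, $D$, a covariance $\Sigma$, and $\theta\le\sqrt{2/\pi}$. Consider all problems (1) with these constants whose noise satisfies (3). Let $\mathcal R(N,Q)$ be the infimum of the numbers $\varepsilon$ for which some $(N,Q)$-estimator has $f(\hat x)-f_*\le\varepsilon$ with probability at least $2/3$ on each of these problems. Define

$$\Psi(k):=\min\Big\{LD^2,\ \frac{LD^2}{N}+D\sqrt{\frac{\tau_k}{N}}\Big\}.$$

### 3.1 Matching Bounds

**Theorem 3.1 (Minimax rate).** *There are absolute constants $c_0,C_0>0$ such that, for $0\le Q\le N$ and $d\ge2Q+2$,*

$$c_0\,\Psi(2Q+1)\ \le\ \mathcal R(N,Q)\ \le\ C_0\,\Psi\big(\lfloor\theta^2Q/10^4\rfloor\big).$$

*The upper bound holds in every dimension. Moreover, for every $\mu\in(0,L]$ and every $(N,Q)$-estimator, the class contains a problem with $\mu$-strongly convex losses on which, with probability greater than $1/3$,*

$$\|\hat x-x_*\|^2\ge c_0\min\Big\{D^2,\ \frac{\tau_{2Q+1}}{\mu^2N}\Big\}.\tag{6}$$

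The lower bounds hold for estimators that know $\Sigma$. The estimator behind the upper bound needs neither $\Sigma$ nor $\theta$. To describe it, define the closed convex sets

$$K_t:=\{x:\ f_j(x)\le f_j(x_*)\ \text{ for all } j\le t\},\qquad K_0:=\mathbb R^d.$$

In the language of distillation, $K_t$ is the set of students that do at least as well as an exact teacher on each of the first $t$ examples. With $m=\lfloor Q/2\rfloor$, the estimator is

$$\hat x=\operatorname*{argmin}_{x\in K_m,\ \|x-x_0\|\le D}\ \sum_{j=m+1}^Nf_j(x)+L\|x-x_0\|^2.\tag{7}$$

### 3.2 An Optimal Estimator with No Parameters

When every example comes with its optimal loss, the constants $L$ and $D$ are not needed either.

**Theorem 3.2 (Nested projections).** *Let $y_t$ be the Euclidean projection of $x_0$ onto $K_t$. Let $\bar y$ be the average of $y_t$ over $\lfloor N/2\rfloor\le t<N$, and let $k=\lfloor\theta^2N/10^4\rfloor$. With probability at least $2/3$,*

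$$f(\bar y)-f_*\le\min\Big\{\frac{LD^2}{2},\ \frac{12LD^2}{N}+48D\sqrt{\frac{\tau_k}{N}}\Big\}.$$

Both theorems are proved in Appendix C.

## 4 Consequences for Black-box Distillation

Suppose that $\sigma_j^2\asymp j^{-\alpha}$ with $\alpha>1$, and that $d\ge4N+4$. Then $\tau_k\asymp(k+1)^{1-\alpha}$ for $k\le2N+1$. We treat $L$, $D$, $\mu$, $\theta$ and $\alpha$ as constants.

**Teacher queries change the exponent.** Theorem 3.1 gives

$$\mathcal R(N,Q)\asymp\frac1N+\frac{(Q+1)^{(1-\alpha)/2}}{\sqrt N}.$$

The rate is $N^{-1/2}$ with no teacher, and $N^{-\min\{1,\alpha/2\}}$ with one exact query per example.

**Batch averages lose information.** A method that sees only batch averages of the teacher's losses has $Q=N/b$. Its minimax error is therefore at least of order $b^{(\alpha-1)/2}N^{-\alpha/2}$.

**One pass already beats SGD.** With $T\asymp b^\alpha$, BSPS\* has error $O(N^{-\alpha/(1+\alpha)})$. Under quadratic growth, taking $T\asymp\log^2N$ gives

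$$\mathbb E\|x_T-x_*\|^2=O\big(N^{-\alpha}\log^{2\alpha-2}N\big).$$

By (6) the exponent $\alpha$ is optimal, and without a teacher the best exponent is $1$.

**Inexact teachers.** If the teacher's loss is always within $\varepsilon$ of $f_\xi(x_*)$, we can use its loss plus $\varepsilon$ as the target. This adds at most $6\varepsilon$ to the bound of Theorem 2.1.

## 5 Limitations

Our results are theoretical and restricted to convex losses, and the numerical constants are large. BSPS\* needs per-example gradients and solves a quadratic program at each step. With an inexact teacher, its guarantee improves on SGD only at accuracies above the teacher's error. The estimators of Section 3 access each example many times. We do not know whether one gradient per example suffices for the minimax rate without quadratic growth.

## A Auxiliary Lemmas

We separate the linear part of each excess loss by defining

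$$B_\xi(x):=f_\xi(x)-f_\xi(x_*)-\langle a_\xi,x-x_*\rangle .$$

**Lemma A.1.** *We have $B_\xi\ge0$ and $\mathbb EB_\xi(x)=f(x)-f_*$. Furthermore,*

$$\|\nabla f_\xi(x)-a_\xi\|^2\le2LB_\xi(x),\qquad B_\xi(y)\le2B_\xi(x)+L\|y-x\|^2 .$$

*Proof.* The first two claims follow from convexity and $\mathbb Ea_\xi=0$. The function $B_\xi$ is nonnegative and $L$-smooth, so a gradient step of length $1/L$ shows that $\|\nabla B_\xi\|^2\le2LB_\xi$. Smoothness then gives

$$B_\xi(y)\le B_\xi(x)+\sqrt{2LB_\xi(x)}\,\|y-x\|+\tfrac L2\|y-x\|^2,$$

and the middle term is at most $B_\xi(x)+\frac L2\|y-x\|^2$. ∎

We will use the standard symmetrization and contraction inequality (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). For i.i.d. copies $a_j$ of $a_\xi$, independent uniform signs $s_j$, and any set $V$,

$$\mathbb E\sup_{v\in V}\Big[\mathbb E\langle a_\xi,v\rangle_+-\frac1m\sum_{j=1}^m\langle a_j,v\rangle_+\Big]\le2\,\mathbb E\sup_{v\in V}\frac1m\sum_{j=1}^ms_j\langle a_j,v\rangle .\tag{8}$$

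**Lemma A.2.** *Let $H$ be a fixed subspace containing the first $k$ eigenvectors of $\Sigma$, and let $P$ be the orthogonal projector onto $H^\perp$. For $\rho>0$ define*

$$|v|_\rho^2:=\|v\|_\Sigma^2+\rho^2\|Pv\|^2,\qquad n_*:=\dim H+\tau_k/\rho^2 .$$

*If $\tau_k=0$ we also allow $\rho=0$, with $n_*=\dim H$. Let $a_1,\dots,a_m$ be i.i.d. copies of $a_\xi$, with average $\bar a$.*

1. *There is a function $W\ge0$ of the sample such that $\mathbb EW^2\le n_*/m$ and $|\langle\bar a,v\rangle|\le W|v|_\rho$ for all $v$.*
2. *With probability at least $1-\frac8\theta\sqrt{n_*/m}$,*

$$|v|_\rho\le\frac4{\theta m}\sum_{j=1}^m\langle a_j,v\rangle_++2\rho\|Pv\|\qquad\text{for all }v.\tag{9}$$

*Proof.* Almost surely $a_\xi$ lies in the range of $\Sigma$. Hence $a_\xi=\Sigma^{1/2}w$ with $\mathbb Ew=0$ and $\mathbb Eww^\top\preceq I$. Let $\Pi$ be the orthogonal projector onto $\Sigma^{1/2}H$. Since $(I-\Pi)\Sigma^{1/2}(I-P)=0$,

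$$\langle a_\xi,v\rangle=\big\langle\phi,\ (\Sigma^{1/2}v,\ \rho Pv)\big\rangle,\qquad \phi:=\big(\Pi w,\ \rho^{-1}P\Sigma^{1/2}(I-\Pi)w\big).$$

If $\tau_k=0$, then $P\Sigma^{1/2}=0$ and we take the second component of $\phi$ to be zero. The vector $(\Sigma^{1/2}v,\rho Pv)$ has norm $|v|_\rho$. The vector $\phi$ is centered, and $\mathbb E\|\phi\|^2\le n_*$ because $\operatorname{tr}(P\Sigma P)\le\tau_k$. Part 1 follows with $W=\|\frac1m\sum_j\phi_j\|$.

For part 2, let $Z\ge0$ be the supremum on the left of (8) for $V=\{v:|v|_\rho\le1\}$. Then

$$\mathbb EZ\le2\,\mathbb E\Big\|\frac1m\sum_js_j\phi_j\Big\|\le2\sqrt{n_*/m}.$$

By Markov's inequality, $Z\le\theta/4$ with the stated probability. Since $a_\xi$ is centered, (3) gives

$$\mathbb E\langle a_\xi,v\rangle_+\ge\tfrac\theta2\|v\|_\Sigma\ge\tfrac\theta2\big(|v|_\rho-\rho\|Pv\|\big).$$

On the event $Z\le\theta/4$, homogeneity therefore gives, whenever $|v|_\rho>0$,

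$$\frac1m\sum_j\langle a_j,v\rangle_+\ge\tfrac\theta4|v|_\rho-\tfrac\theta2\rho\|Pv\|.$$

This is (9). If $|v|_\rho=0$, then (9) is trivial. ∎

**Lemma A.3.** *Let $k=\lfloor\theta^2Q/10^4\rfloor$ and $m=\lfloor Q/2\rfloor$. There is a deterministic cone $\mathcal V\subset\mathbb R^d$ with the following properties.*

1. *The event $E:=\{K_m\subset x_*+\mathcal V\}$ has probability at least $5/6$.*
2. *If $\bar a$ is the average of $n$ i.i.d. copies of $a_\xi$, then $\ \mathbb E\sup_{v\in\mathcal V,\,\|v\|\le1}|\langle\bar a,v\rangle|\le\sqrt{8\tau_k/n}$.*

*Proof.* If $k=0$, take $\mathcal V=\mathbb R^d$. Otherwise, apply Lemma A.2 with $H$ the span of the first $k$ eigenvectors and $\rho^2=\tau_k/k$, so that $n_*\le2k$. Set $\mathcal V=\{v:|v|_\rho\le2\rho\|v\|\}$. The second property follows from part 1 of that lemma.

Since $k\ge1$, we have $Q\ge10^4$, and so $m\ge0.49\,Q\ge4608k/\theta^2$. Thus (9) holds with probability at least $1-8/48=5/6$. If $x\in K_m$, convexity gives $\langle a_j,x-x_*\rangle\le f_j(x)-f_j(x_*)\le0$ for all $j\le m$. Then (9) shows that $x-x_*\in\mathcal V$. ∎

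## B Proofs for BSPS\*

### B.1 Sketch of the Proof of Theorem 2.1

A projection decreases the squared distance to $x_*$ by at least the squared length of the step. It is therefore enough to show that the step is long when $f(x_t)-f_*$ is large.

In the analysis we split the batch into two halves. The constraints from the first half force $x_{t+1}-x_*$ to be small in the $\Sigma$-norm. As a result, the average noise of the second half has little effect on it, and the step must account for the average of the terms $B_j(x_t)$. We put the current error $x_t-x_*$ into the subspace $H$ of Lemma A.2, which makes the remaining noise terms proportional to the length of the step.

### B.2 The One-Step Bound

**Lemma B.1.** *Fix $x$ and let $r=f(x)-f_*$. Let $x+\Delta$ be the result of one step of (4) from $x$. Under the assumptions of Theorem 2.1,*

$$r-\tfrac32\delta\le\Big(\tfrac52\sqrt{2Lr}+8\sqrt{\tau_k/b}\Big)\sqrt{\mathbb E\|\Delta\|^2}.\tag{10}$$

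*Proof.* We may assume that $r\ge\delta$. Write

$$e^+=x+\Delta-x_*,\qquad B_j=B_j(x),\qquad h_j=\|g_j-a_j\|,\qquad \delta_j=\ell_j-f_j(x_*).$$

Lemma A.1 gives $\mathbb EB_j=r$ and $\mathbb Eh_j^2\le2Lr$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Suppose first that $k=0$. Averaging the constraints (5) gives $\frac1b\sum_j(f_j(x)-\ell_j)\le\|\frac1b\sum_jg_j\|\,\|\Delta\|$. The first factor on the right has $L^2$ norm at most $\sqrt{2Lr}+\sqrt{\tau_0/b}$. Taking expectations and using Cauchy–Schwarz gives (10).

Now let $k\ge1$ and $m=b/2$. The constraints (5) imply

$$B_j+\langle a_j,e^+\rangle\le h_j\|\Delta\|+\delta_j,\qquad j=1,\dots,b.\tag{11}$$

Apply Lemma A.2 with $H$ spanned by $x-x_*$ and the first $k$ eigenvectors, and with $\rho^2=512\tau_k/(\theta^2m)$. Admissibility gives $k+1\le\theta^2m/512$. Hence

$$\sqrt{n_*/m}\le\theta/16,\qquad\theta\rho=32\sqrt{\tau_k/b},\qquad\|Pe^+\|=\|P\Delta\|\le\|\Delta\|.$$

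A bar denotes an average over the first half of the batch, and a bar with a prime denotes an average over the second half.

*First half.* Let $E$ be the event that (9) holds for the first half, so that $\mathbb P(E)\ge1/2$. Since $B_j\ge0$, inequality (11) gives $\langle a_j,e^+\rangle_+\le h_j\|\Delta\|+\delta_j$. The bound (9) holds for all $v$ at once, so it applies to $v=e^+$. On $E$ we obtain

$$|e^+|_\rho\le\tfrac4\theta\big(\bar h\|\Delta\|+\bar\delta\big)+2\rho\|\Delta\|.\tag{12}$$

*Second half.* Let $W'$ be the variable from part 1 of Lemma A.2 for the second half, so that $\|W'\|_2\le\theta/16$. Averaging (11) over that half gives

$$\bar B'-\bar\delta'\le\bar h'\|\Delta\|+W'|e^+|_\rho .$$

Combining this with (12), we find

$$\mathbf 1_E\,(\bar B'-\bar\delta')\le\Gamma\|\Delta\|+\tfrac4\theta W'\bar\delta,\qquad\Gamma:=\bar h'+W'\big(\tfrac4\theta\bar h+2\rho\big).$$

*Expectations.* The two halves are independent. The left side therefore has expectation $\mathbb P(E)(r-\delta)\ge(r-\delta)/2$, and the last term has expectation at most $\delta/4$. Independence also gives

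$$\|\Gamma\|_2\le\sqrt{2Lr}+\tfrac\theta{16}\big(\tfrac4\theta\sqrt{2Lr}+2\rho\big)=\tfrac54\sqrt{2Lr}+4\sqrt{\tau_k/b}.$$

Applying Cauchy–Schwarz to $\mathbb E[\Gamma\|\Delta\|]$ and multiplying by two proves (10). ∎

### B.3 Proof of Theorem 2.1

Since $x_*$ belongs to the polyhedron (5), the projection satisfies

$$\|x_{t+1}-x_*\|^2\le\|x_t-x_*\|^2-\|x_{t+1}-x_t\|^2 .$$

This proves monotonicity. Let $d_t=\mathbb E\|x_t-x_*\|^2$ and $r_t=\mathbb E[f(x_t)-f_*]$. Apply Lemma B.1 conditionally on $x_t$, take expectations, and use Cauchy–Schwarz to get

$$r_t-\tfrac32\delta\le\Big(\tfrac52\sqrt{2Lr_t}+8\sqrt{\tau_k/b}\Big)\sqrt{d_t-d_{t+1}}.\tag{13}$$

Let $R=\frac1T\sum_{t<T}r_t$. We average (13) and use Cauchy–Schwarz again, together with $\sum_t(d_t-d_{t+1})\le D^2$:

$$R-\tfrac32\delta\le\Big(\tfrac52\sqrt{2LR}+8\sqrt{\tau_k/b}\Big)\frac D{\sqrt T}\le\frac R2+\frac{25LD^2}{4T}+8D\sqrt{\frac{\tau_k}{bT}}.$$

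Rearranging and using $\mathbb E[f(\bar x_T)-f_*]\le R$ completes the proof. ∎

### B.4 Proof of Corollary 2.2

We may assume that $d_T>0$. Squaring (13) and using $r_t\ge\mu d_t/2$ gives

$$d_t-d_{t+1}\ge\frac{r_t^2}{25Lr_t+128\tau_k/b}\ge\min\Big\{\frac{\mu d_t}{100L},\ \frac{\mu^2b\,d_t^2}{1024\,\tau_k}\Big\}.$$

So each step satisfies at least one of

$$d_{t+1}\le\Big(1-\frac\mu{100L}\Big)d_t,\qquad\frac1{d_{t+1}}\ge\frac1{d_t}+\frac{\mu^2b}{1024\,\tau_k},$$

and the first always holds if $\tau_k=0$. One of the two holds for at least $T/2$ of the steps. Since $d_t$ is nonincreasing, the two cases give the two terms of the maximum. ∎

### B.5 Proof of Proposition 2.3

Let $\mu=\min\{L,\ \sigma/(D\sqrt{3bT})\}$ and take

$$f_\xi(x)=\tfrac\mu2\|x\|^2+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N\big(0,\tfrac{\sigma^2}3\operatorname{diag}(1,1,1,0)\big),\qquad x_0=(0,0,0,D).$$

Then $x_*=0$. The second claim is Corollary 2.2 with $k=3$ and smoothness constant $\mu$.

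For the first claim, let $F_t$ be the average loss of batch $t$. Set $g_t=\nabla F_t(x_t)$ and $M_t(z)=F_t(x_t)-F_t(x_*)+\langle g_t,z-x_t\rangle$. Starting from $z_{-1}=x_0$, IAM iterates

$$z_t=z_{t-1}-\eta_tg_t,\qquad\eta_t=\frac{M_t(z_{t-1})_+}{\|g_t\|^2},\qquad x_{t+1}=\frac{\lambda_{t+1}x_t+z_t}{1+\lambda_{t+1}},$$

with $\lambda_t\ge0$. The choice $\lambda_t\equiv0$ is SPS\*.

We have $\langle g_t,z_{t-1}-x_0\rangle=M_t(z_{t-1})-M_t(x_0)$ and $\eta_tM_t(z_{t-1})=\eta_t^2\|g_t\|^2$. Therefore

$$\|z_t-x_0\|^2-\|z_{t-1}-x_0\|^2=2\eta_tM_t(x_0)-\eta_t^2\|g_t\|^2\le\frac{M_t(x_0)_+^2}{\|g_t\|^2}.$$

By convexity, $M_t(x_0)\le F_t(x_0)-F_t(x_*)=\mu D^2/2$. Given the past, $3b\|g_t\|^2/\sigma^2$ is at least a noncentral $\chi^2_3$ variable, which stochastically dominates a central one. Since $\mathbb E[1/\chi_3^2]=1$, we get $\mathbb E\|g_t\|^{-2}\le3b/\sigma^2$. It follows that, for all $t<T$,

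$$\mathbb E\|z_t-x_0\|^2\le\frac{3bT\mu^2D^4}{4\sigma^2}\le\frac{D^2}4 .$$

The point $\hat x$ is a deterministic convex combination of $z_{-1},\dots,z_{T-1}$, so it satisfies the same bound. The triangle inequality in $L^2$ gives $\mathbb E\|\hat x\|^2\ge D^2/4$. Hence $\mathbb E[f(\hat x)-f_*]\ge\mu D^2/8$. ∎

## C Proofs for the Minimax Rates

### C.1 Proof of the Upper Bound in Theorem 3.1

We combine Lemma A.3 with a stability argument in the style of Bousquet and Elisseeff (2002) and Srebro et al. (2010), applied to $B_\xi$ rather than to $f_\xi$.

Take $k$, $\mathcal V$ and $E$ from Lemma A.3. Condition on the first $m$ examples and suppose that $E$ holds. The feasible set of (7) is then fixed, convex and compact, and it contains $x_*$. Each of its points $x$ satisfies $x-x_*\in\mathcal V$ and $\|x-x_*\|\le2D$.

Let $\tilde x$ be the solution of (7) after adding one more independent loss $f_{N+1}$ to the objective. It is a symmetric function of $n:=N-m+1\ge N/2$ examples, whose average noise we denote by $\bar a$. Define

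$$r=\mathbb E[f(\hat x)-f_*],\qquad\beta=\mathbb EB_{N+1}(\tilde x),\qquad w=-\mathbb E\langle a_{N+1},\tilde x-x_*\rangle .$$

By symmetry, $\mathbb E[f_j(\tilde x)-f_j(x_*)]=\beta-w$ for every $j>m$. By symmetry and Lemma A.3,

$$w=-\mathbb E\langle\bar a,\tilde x-x_*\rangle\le2D\sqrt{8\tau_k/n}\le8D\sqrt{\tau_k/N}.$$

Comparing the enlarged objective at $\tilde x$ and at $x_*$ gives $n(\beta-w)\le LD^2$.

Both objectives are $2L$-strongly convex, so each exceeds its minimum over the feasible set by at least $L$ times the squared distance to its minimizer. Adding these two inequalities gives

$$2L\|\hat x-\tilde x\|^2\le f_{N+1}(\hat x)-f_{N+1}(\tilde x).$$

Since $\hat x$ is independent of $f_{N+1}$, taking expectations yields $2L\,\mathbb E\|\hat x-\tilde x\|^2\le r-\beta+w$. Now Lemma A.1 gives

$$r=\mathbb EB_{N+1}(\hat x)\le2\beta+L\,\mathbb E\|\hat x-\tilde x\|^2\le2\beta+\tfrac12(r-\beta+w).$$

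Consequently

$$r\le3\beta+w\le\frac{3LD^2}n+4w\le\frac{6LD^2}N+32D\sqrt{\frac{\tau_k}N}.$$

By Markov's inequality and $\mathbb P(E)\ge5/6$, the error is at most six times this bound with probability at least $2/3$. It is also always at most $\frac L2(2D)^2$. ∎

### C.2 Proof of Theorem 3.2

Apply Lemma A.3 with $Q=N$, so that $m=\lfloor N/2\rfloor$. Since $x_*\in K_t$, we have $\|y_t-x_*\|\le D$ and $\|y_t-x_0\|\le D$. The first of these gives the bound $LD^2/2$. Since $y_{t+1}\in K_t$,

$$\|y_{t+1}-y_t\|^2\le\|y_{t+1}-x_0\|^2-\|y_t-x_0\|^2,\qquad\text{so}\qquad\sum_t\|y_{t+1}-y_t\|^2\le D^2.$$

The constraint $f_{t+1}(y_{t+1})\le f_{t+1}(x_*)$ says that $B_{t+1}(y_{t+1})\le-\langle a_{t+1},y_{t+1}-x_*\rangle$. By Lemma A.1,

$$B_{t+1}(y_t)\le L\|y_{t+1}-y_t\|^2-2\langle a_{t+1},y_{t+1}-x_*\rangle .$$

We now use exchangeability, as in the analysis of sampled convex programs by Calafiore and Campi (2005). Let $t\ge m$ and $A_t=\{y_{t+1}-x_*\in\mathcal V\}$. Then $E\subset A_t$. Both $A_t$ and $y_{t+1}$ are symmetric in the first $t+1$ examples, whose average noise we denote by $\bar a$. Both $E$ and $y_t$ are independent of example $t+1$. Since $B_{t+1}\ge0$,

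$$\begin{aligned}\mathbb E[\mathbf 1_E(f(y_t)-f_*)]&=\mathbb E[\mathbf 1_EB_{t+1}(y_t)]\le\mathbb E[\mathbf 1_{A_t}B_{t+1}(y_t)]\\&\le L\,\mathbb E\|y_{t+1}-y_t\|^2-2\,\mathbb E[\mathbf 1_{A_t}\langle\bar a,y_{t+1}-x_*\rangle]\\&\le L\,\mathbb E\|y_{t+1}-y_t\|^2+8D\sqrt{\tau_k/N}.\end{aligned}$$

The last step uses Lemma A.3 and $t+1\ge N/2$. There are at least $N/2$ values of $t$. Averaging over them and using convexity gives

$$\mathbb E[\mathbf 1_E(f(\bar y)-f_*)]\le\frac{2LD^2}N+8D\sqrt{\frac{\tau_k}N}.$$

Markov's inequality and $\mathbb P(E)\ge5/6$ finish the proof. ∎

### C.3 Proof of the Lower Bounds in Theorem 3.1

The queries return exact real numbers, so we use a symmetry argument instead of a bound on information.

**Lemma C.1.** *Let $X=(X^1,\dots,X^p)$ have independent blocks $X^i\sim\mathcal N(c^i,v_iI_{m_i})$, with $v_i>0$ and $m_i\ge2Q+2$. A procedure adaptively chooses $Q$ pairs $(\alpha,u)$, observes $\alpha\|X\|^2+\langle u,X\rangle$ for each, and outputs $\hat X$. Then*

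$$\mathbb P\Big(\|\hat X-X\|^2\ge\frac1{600}\sum_im_iv_i\Big)\ge0.45 .$$

*Proof.* We condition on the randomness of the procedure and reveal more than it asks for.

In round $0$, choose in each block a unit vector $w_0^i$ whose span contains $c^i$, and reveal $\langle w_0^i,X^i\rangle$ and $\|X^i\|$. In round $q\ge1$, given the query $(\alpha,u)$, choose a unit vector $w_q^i$ orthogonal to the earlier ones such that $u^i\in\operatorname{span}(w_0^i,\dots,w_q^i)$, and reveal $\langle w_q^i,X^i\rangle$. The revealed numbers determine all the answers.

Let $R_q^i$ be the component of $X^i$ orthogonal to $w_0^i,\dots,w_q^i$. Given everything revealed up to round $q$, the vectors $R_q^i$ are independent and uniform on centered spheres of known radii. This holds for $q=0$, because $R_0^i$ is an isotropic centered Gaussian independent of $\langle w_0^i,X^i\rangle$. It is preserved when one more coordinate of a uniform vector is revealed.

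The conditional law of that coordinate depends only on the radius and the dimension, and not on the chosen direction. So the final radii have the same joint law as they would for fixed directions. That is, the variables $\|R_Q^i\|^2$ are independent with laws $v_i\chi^2_{m_i-Q-1}$.

Let $Y=\sum_i\|R_Q^i\|^2$, so that $\mathbb EY\ge\frac12\sum_im_iv_i$. In law, $Y$ is a sum of squared independent standard Gaussians with weights $\omega_l>0$. Hence, for $s>0$,

$$\mathbb Ee^{-sY}=\prod_l(1+2s\omega_l)^{-1/2}\le(2s\,\mathbb EY)^{-1/2}.$$

Taking $s=150/\mathbb EY$ gives $\mathbb P(Y\le\mathbb EY/300)\le\sqrt{e/300}<0.1$.

Changing the signs of all the $R_Q^i$ preserves the conditional law of $X$ and moves $X$ by $2\sqrt Y$. So $\|\hat X-X\|^2\ge Y$ with conditional probability at least $1/2$. Since $Y$ is determined by the revealed numbers, the claim follows. ∎

In the two constructions below we take $x_0=0$. In both, the noise at the solution has law $\mathcal N(0,\Sigma)$, so (3) holds.

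**The noise term.** Assume that $\tau_{2Q+1}>0$, since otherwise there is nothing to prove. For $\mu\in(0,L]$, consider

$$f_\xi(x)=\tfrac\mu2\|x\|^2-\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(\mu x_*,\Sigma).$$

Then $f(x)-f_*=\frac\mu2\|x-x_*\|^2$, and every query has the form allowed in Lemma C.1.

Work in the eigenbasis of $\Sigma$ and put $m=2Q+2$. For each $i\ge1$ with $im\le d$ and $s_i:=\sigma_{im}^2>0$, let block $i$ consist of the coordinates $(i-1)m+1,\dots,im$. Every $j\ge m$ with $\sigma_j>0$ satisfies $\sigma_j^2\le s_{\lfloor j/m\rfloor}$. Therefore

$$V:=\frac{\sum_ims_i}{\mu^2N}\ge\frac{\tau_{2Q+1}}{\mu^2N}.$$

Let $S=\min\{D^2/10,V\}$ and $\kappa=S/V\le1$. Draw the blocks of $x_*$ independently from $\mathcal N(0,\frac{\kappa s_i}{\mu^2N}I_m)$, and set its other coordinates to zero. Then $\mathbb E\|x_*\|^2=S$, so $\mathbb P(\|x_*\|>D)\le0.1$.

Let $\Sigma'$ be the diagonal matrix equal to $s_i$ on block $i$ and to zero elsewhere. Since $\Sigma'\preceq\Sigma$, each example is the sum of a $\mathcal N(\mu x_*,\Sigma')$ vector and an independent $\mathcal N(0,\Sigma-\Sigma')$ vector. Reveal both summands for all $N$ examples. Given these, the blocks of $x_*$ are independent isotropic Gaussians with variances

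$$v_i=\frac\kappa{1+\kappa}\cdot\frac{s_i}{\mu^2N},\qquad\text{so that}\qquad\sum_imv_i\ge\frac S2 .$$

By Lemma C.1, $\|\hat x-x_*\|^2\ge S/1200$ with probability at least $0.45$. Hence there is a fixed $x_*$ with $\|x_*\|\le D$ for which this has probability at least $0.35$. This proves (6).

Now choose $\mu=\min\{L,\ \sqrt{\tau_{2Q+1}/N}/D\}$. Then $V\ge D^2$ and $S=D^2/10$. With probability greater than $1/3$,

$$f(\hat x)-f_*\ge\frac{\mu D^2}{24000}=\frac1{24000}\min\Big\{LD^2,\ D\sqrt{\frac{\tau_{2Q+1}}N}\Big\}.\tag{14}$$

**The smoothness term.** Let $a\sim\mathcal N(0,\Sigma)$, and let $\chi$ be an independent Bernoulli variable with mean $p=1/(50N)$. Consider

$$f_\xi(x)=\langle a,x\rangle+\tfrac{L}2\chi\,\|x-x_*\|^2,\qquad x_*\sim\mathcal N\big(0,\tfrac{D^2}{10d}I_d\big).$$

Then $f(x)-f_*=\frac{pL}2\|x-x_*\|^2$, and again $\mathbb P(\|x_*\|>D)\le0.1$.

With probability at least $0.98$, all $N$ examples have $\chi=0$. In that case the observed losses are independent of $x_*$, and the queries are linear in $x_*$. Apply Lemma C.1 with a single block of dimension $d\ge2Q+2$. For some fixed $x_*$ with $\|x_*\|\le D$, we obtain

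$$f(\hat x)-f_*\ge\frac{pLD^2}{12000}\tag{15}$$

with probability at least $0.98\cdot0.45-0.1>1/3$.

The larger of (14) and (15) is at least a constant multiple of $\Psi(2Q+1)$. ∎

## D Discussion

### D.1 The Constant $\theta$ Cannot Be Removed

Let $d=1$, so that $\tau_1=0$. Take $f_\xi(x)=\frac L2x^2-\xi x$ and $x_*=\pm D$, where $\xi=Lx_*/p$ with probability $p=1/(4N)$ and $\xi=0$ otherwise. Then $\tau_0\le4NL^2D^2$.

With probability at least $3/4$, all examples have $\xi=0$. All optimal losses then equal $LD^2/2$, for either sign of $x_*$. So for one of the two signs, any estimator has error at least $LD^2/2\ge\frac14D\sqrt{\tau_0/N}$ with probability at least $3/8$.

Here $N$ optimal losses fail to remove even one eigenvalue. The best constant in (3) satisfies $\theta^2=4p(1-p)\asymp1/N$, so the threshold $Q\asymp1/\theta^2$ for removing the first eigenvalue has the right order.

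### D.2 What SPS\* Gains from Full-Rank Noise

Proposition 2.3 uses a singular covariance. When $\Sigma$ is positive definite, SPS\* does eventually profit from the optimal losses. Take $b=1$, and let $G^2$ bound $\mathbb E\|\nabla f_\xi(x)\|^2$ for $\|x-x_*\|\le D$. Convexity and (3) give

$$\mathbb E\big(f_\xi(x)-f_\xi(x_*)\big)_+\ge\mathbb E\langle a_\xi,x-x_*\rangle_+\ge\tfrac\theta2\sigma_d\|x-x_*\|.$$

This is an error bound of the kind used by Polyak (2001). A step of SPS\* decreases $\|x-x_*\|^2$ by at least $(f_\xi(x)-f_\xi(x_*))_+^2/\|\nabla f_\xi(x)\|^2$. By Cauchy–Schwarz,

$$\mathbb E\|x_T-x_*\|^2\le\Big(1-\frac{\theta^2\sigma_d^2}{4G^2}\Big)^TD^2 .$$

So SPS\* converges linearly under full-rank noise, without interpolation or strong convexity. Since $G^2\ge\tau_0\ge d\sigma_d^2$, this bound becomes useful only after order $d$ steps. That is consistent with Theorem 3.1, because SPS\* receives one optimal loss per step and there are $d$ eigenvalues to remove.
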